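# An Asymptotically Sharp Smoothness Threshold of $mN/3$ for Approximate Maximum-Entropy Steering in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how smooth a discrete-time system must be for reachability to imply approximate maximum-entropy (MaxEnt) distribution steering. Let $n$, $m$, and $N$ be the state dimension, input dimension, and horizon. For $n\ge4$ and $mN>n$, we construct a time-varying system that is $C^s$ for every $s<1+(mN-n)/3$. It reaches every point of a compact set of positive volume with bounded inputs, yet every finite-cost policy misses that set almost surely. Conversely, let $n\ge2$ and $s\ge\frac23m\lceil N/2\rceil+c_n$, where $c_n$ depends only on $n$. For every $C^s$ system, almost every state reachable with interior inputs is then reached at a regular point of the endpoint map. Hence reachable target densities are total-variation limits of terminal marginals of Schrödinger bridges. For fixed $n\ge4$ and $m$, the critical smoothness is therefore $mN/3+O(1)$.

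*Index Terms*—Schrödinger bridge, distribution steering, reachability, Sard's theorem, Kakeya set.

## I. Introduction

This paper concerns the existence of Schrödinger bridges (SBs) over deterministic nonlinear systems. An SB minimizes the Kullback–Leibler (KL) divergence from a reference process under constraints on the endpoint marginals [2]. Ito and Kashima [1] proved that MaxEnt distribution steering produces an SB whenever some feasible policy has finite cost. Their sufficient condition for finite cost [1, Theorem 3] applies to $C^1$ dynamics and bounded target densities. It requires a uniformly large family of *regular* steering inputs, at which the linearized system is reachable. They propose finding less conservative conditions.

The natural candidate is reachability alone. By [1, Remark 3], it does not guarantee finite cost. In that example, however, an arbitrarily small change of the target removes the obstruction. We show that reachability can coexist with a much stronger obstruction, in which no positive fraction of the target can be attained at finite cost. We also find, up to an error bounded in $N$, the smoothness that rules this out when $n\ge4$.

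*Contributions:*

1. For $n\ge4$ and $mN>n$, we construct a system that is $C^s$ for all $s<1+(mN-n)/3$, together with a reachable uniform target that is singular to every terminal distribution of finite cost (Theorem 1). In this range, regularity cannot be deleted from [1, Theorem 3], even if approximate steering is accepted.
2. For $n\ge2$ and $s\ge\frac23m\lceil N/2\rceil+c_n$, we prove that almost every reachable state has a regular steering input, so reachability suffices for approximate steering (Theorem 2). For $n\ge4$, the two bounds agree up to an error independent of $N$ (Corollary 1).

The second result concerns approximate steering. It does not assert that the exact target has finite cost.

*Related work:* Without entropy regularization, reachability yields feasibility under compactness and continuity assumptions [3]. With regularization, critical points of the endpoint map $\mathbb R^{mN}\to\mathbb R^n$ matter. Sard's theorem [4] makes their images negligible when $s\ge1+(mN-n)$. If only one regular preimage is required, the rank form of that theorem [5, 3.4.3] and slicing lower the requirement to $1+(mN-n)/2$.

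The closest earlier examples are Kaufman's singular map of a cube onto a square [6] and the sharp Hölder versions due to Bates [7]. They show that the coefficient $1/2$ is optimal for arbitrary maps. Such maps use all their variables at once, whereas a control system remembers only $n$ numbers. Our results show that this restriction changes the coefficient to $1/3$. In continuous time, [8] constructs an endpoint map for which every state has *some* singular preimage. Our example requires *all* preimages to be singular.

Several ideas come from elsewhere. Sums of Cantor sets were used to produce critical values in [9]. We use Perron trees in the binary form of Keich [10], with disjoint extensions as in Fefferman [11]. The positive result uses Yomdin's polynomial approximation method [12], the cellular parametrization of Binyamini and Novikov [13], Córdoba's $L^2$ argument [14], and the classical $TT^*$ bootstrap for maximal operators [15].

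*Organization:* Section II states the problem. Section III gives the example, and Section IV proves the matching sufficient condition. Section V concludes. Four auxiliary lemmas are proved in the appendices.

*Notations:* We write $|A|$ for outer Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, and $[\![a,b]\!]$ for $\{a,\ldots,b\}$. The distance $d_{\rm TV}(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$ lies in $[0,1]$. Smoothness orders $s$ are positive integers. A dyadic number is $2^{-i}$ with $i\in\mathbb Z_{\ge0}$. Positive constants $c,C$ may change from line to line and never depend on the scale under consideration.

## II. Problem formulation

### A. MaxEnt distribution steering

Consider
$$x_{k+1}=f_k(x_k,u_k),\qquad x_0\sim\mu_0,\qquad k\in[\![0,N-1]\!],$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb U\subseteq\mathbb R^m$. Let $q_k:\mathbb R^n\to[0,\infty)$ and $\ell_k:\mathbb U\to\mathbb R$ be state and input costs. Let $R_k$ be the probability measure on $\mathbb U$ with density proportional to $e^{-\ell_k}$. A causal policy $\pi$ draws $u_k$ given the history $h_k$ and has cost
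$$J(\pi):=\mathbb E^\pi\sum_{k=0}^{N-1}\Big(q_k(x_k)+D_{\rm KL}\big(\pi_k(\cdot\mid h_k)\,\|\,R_k\big)\Big).$$
Write $\mathbf P^\pi$ for the law of $(x_0,u_0,\ldots,u_{N-1})$ and $\mathbb P_N^\pi$ for the law of $x_N$. Let $\mathbf R$ be the former law when $\pi_k=R_k$, and set $V_0(x):=-\log\mathbb E_{\mathbf R}[e^{-\sum_kq_k(x_k)}\mid x_0=x]$. We impose Assumptions 1, 2, and 4 of [1] throughout.

**Assumption 1 (Standing conditions):** *All data are Borel, each $e^{-\ell_k}$ is integrable, and $\int V_0\,d\mu_0<\infty$. The interior $\mathcal O$ of $\mathbb U$ is nonempty, $|\mathbb U\setminus\mathcal O|=0$, and each $f_k$ is $C^1$ on $\mathbb R^n\times\mathcal O$.*

The system is called $C^s$ if each $f_k$ is $C^s$ on $\mathbb R^n\times\mathcal O$. The probability measure $\bar{\mathbf Q}:=e^{V_0(x_0)-\sum_kq_k(x_k)}\mathbf R$ is equivalent to $\mathbf R$ and has initial marginal $\mu_0$. By [1, Proposition 1],
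$$J(\pi)=\int V_0\,d\mu_0+D_{\rm KL}(\mathbf P^\pi\|\bar{\mathbf Q}).\tag{1}$$
If $J(\pi)<\infty$, the SB from $\mu_0$ to $\mathbb P^\pi_N$ exists and is realized by a Markov policy [1, Theorem 1 and Corollary 1].

### B. Reachability and the steering gap

Let $\mathcal E_x:\mathcal O^N\to\mathbb R^n$ map an input sequence to the terminal state when $x_0=x$. Define
$$\mathcal R_x:=\mathcal E_x(\mathcal O^N),\qquad \mathcal R_x^{\rm reg}:=\mathcal E_x(\{\operatorname{rank}D\mathcal E_x=n\}).$$
These sets, and their graphs over $x$, are $\sigma$-compact.

Call $(\mu_0,\mu_N)$ a *reachable pair* if it has a coupling $\gamma\ll\mu_0\otimes\mathrm{Leb}$ with $y\in\mathcal R_x$ for $\gamma$-almost every $(x,y)$. This holds, for example, if $\mu_N$ has a density and its support is reachable from every initial state. Define
$$\operatorname{gap}(\mu_0,\mu_N):=\inf\{d_{\rm TV}(\mathbb P_N^\pi,\mu_N):J(\pi)<\infty\}.$$
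A zero gap means that terminal marginals of SBs approximate $\mu_N$ in total variation.

**Problem 1 (Critical smoothness):** *Find the least $s=s^*(n,m,N)$ such that every reachable pair has zero gap, for every $C^s$ system and all costs satisfying Assumption 1.*

**Proposition 1 (Regular reachability closes the gap):** *If $|\mathcal R_x\setminus\mathcal R_x^{\rm reg}|=0$ for every $x$, then every reachable pair has zero gap.*

*Proof:* Let $\mu_0(dx)\bar K(x,dy)$ be the law of $(x_0,x_N)$ under $\bar{\mathbf Q}$. Given $x_0$, the inputs have a positive density. Near a regular input, $\mathcal E_x$ is a projection in suitable $C^1$ coordinates. Hence $\bar K(x,A)=0$ implies $|A\cap\mathcal R_x^{\rm reg}|=0$, and so $\gamma=G(x,y)\mu_0(dx)\bar K(x,dy)$ for some $G\ge0$. Set
$$G_M(x,y):=\min\{G(x,y),M\}+\int(G(x,y')-M)_+\,\bar K(x,dy').$$
The measure $G_M(x_0,x_N)\bar{\mathbf Q}$ has initial marginal $\mu_0$. By disintegration, it equals $\mathbf P^\pi$ for a causal policy. Since $G_M\le M+1$ almost surely, (1) gives $J(\pi)<\infty$. Finally, $G_M\to G$ in $L^1$ as $M\to\infty$. ∎

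## III. A reachable target that finite-cost policies miss

We represent a point of $\mathbb R^3$ by a digit expansion and let each input supply some of the digits. A smooth system must interpolate between digit values, and the interpolated states must avoid the target. We therefore push those states along overlapping parallelograms, whose union outside the target is small.

### A. A packing of Perron trees

Fix an integer $D\ge4$. For an affine bijection $\psi$ of $\mathbb R^2$, call $\psi([0,1]\times[0,D+1])$ its *tube* and $\psi((0,1)^2)$ its *tip*. The next lemma is proved in Appendix I.

**Lemma 1 (Packing):** *There is a positive integer $\kappa=\kappa(D)$ such that, for each $l\ge2$, there are $L_l\le2^{l^\kappa}$ affine bijections $\psi_{l,1},\ldots,\psi_{l,L_l}$ with the following properties. All tubes lie in $[0,1]^2$. Each tip is disjoint from all other tubes. The tips have total area at least $1-l^{-2}$.*

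For $l=1$, we use $L_1:=1$ and $\psi_{1,1}(p_1,p_2):=(p_1,p_2/(D+1))$.

### B. An additive encoding

**Lemma 2 (Encoding):** *There are maps $F_1,\ldots,F_D:\mathbb R^2\to\mathbb R^3$, of class $C^s$ for every $s<D/3$, and a Borel set $E\subset\mathbb R^3$ such that $F(t):=\sum_{i=1}^DF_i(t_1,t_i)$ satisfies*
$$|E|>0,\qquad E\subset F([0,1]^D),\qquad |F^{-1}(E)|=0.$$

*Proof:* *Step 1: Digits.* Let $b_l:=2^{l^{\kappa+1}}$. The only interval of level $0$ is $[0,1]$. Divide each interval of level $l-1$ into equal *slots* of level $l$, one for each pair
$$(a,\alpha)\in[\![0,b_l-1]\!]^3\times[\![1,L_{l+1}]\!].$$
The closed middle fifths of these slots are the intervals of level $l$. They have length $r_l=r_{l-1}/(5b_l^3L_{l+1})$ and total length $5^{-l}$. Let $(a_l(\cdot),\alpha_{l+1}(\cdot))$ equal the pair of each slot on its interior, and any fixed pair elsewhere.

Placing rescaled copies of two fixed bump functions in the slots gives smooth functions $\chi_l,\tau_l:\mathbb R\to[0,1]$ as follows.

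- $\chi_l$ is supported in the interiors of the slots and equals $1$ on their middle three fifths.
- $\tau_l$ is supported in the middle three fifths and equals $1$ on the middle fifths.

Put $\chi_0\equiv1$ and $\alpha_1\equiv1$. For $t\in\mathbb R^D$, define
$$\Sigma_l:=\sum_{i=1}^Db_l^{i-1}\chi_l(t_i)a_l(t_i)\in[0,b_l^D-1]^3,\qquad W_l:=\sum_{i=1}^D\big(1-\tau_l(t_i)\big)\in[0,D].$$
If $W_l<1$, then every $\tau_l(t_i)$ is positive. Therefore
$$W_l<1\ \Longrightarrow\ \chi_l(t_1)=1,\quad\Sigma_l\in\mathbb Z^3,\quad\text{and}\quad W_{l-1}=0\ \text{ if }l\ge2.\tag{2}$$

*Step 2: The map.* Let $\Psi_{l,\alpha}(p):=(\psi_{l,\alpha}(p_1,p_3),p_2)$ for $p\in\mathbb R^3$, and set
$$\Theta_l^t(Y):=\chi_{l-1}(t_1)\,\Psi_{l,\alpha_l(t_1)}\big(b_l^{-D}(\Sigma_l+Y)+(0,0,W_l)\big).$$
This affine map sends $[0,1]^3$ into itself. So does $\Psi_{l,\alpha}$, and hence the linear part $B_l(t_1)$ of $\Theta_l^t$ has $\ell^\infty$ operator norm at most $b_l^{-D}$. Thus
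$$Y_l:=\lim_{j\to\infty}\Theta^t_l\circ\cdots\circ\Theta^t_j(0)\in[0,1]^3$$
exists and satisfies $Y_l=\Theta_l^t(Y_{l+1})$. Define
$$F(t):=Y_1=\sum_{l\ge1}B_1(t_1)\cdots B_{l-1}(t_1)\,\Theta_l^t(0).$$

Since $\Psi_{l,\alpha}$ is affine, the $l$th term is a sum over $i$ of functions of $(t_1,t_i)$. For $l\ge2$, the matrix product is constant on each interval of level $l-2$, and $\chi_{l-1}$ is supported inside those intervals. The $C^s$ norms of these functions are therefore at most $C(b_1\cdots b_{l-1})^{-D}r_l^{-s}$. The binary logarithm of this bound is
$$\frac{3s-D}{\kappa+2}\,l^{\kappa+2}+O(l^{\kappa+1}).$$
The series converges in $C^s$ when $s<D/3$, which gives the maps $F_i$.

*Step 3: The target.* Let $E$ consist of all $y$ for which there are points $y_1=y,y_2,\ldots\in(0,1)^3$, labels $\beta_l\in[\![1,L_l]\!]$, and vectors $\nu_l\in[\![0,b_l^D-1]\!]^3$ satisfying
$$y_l=\Psi_{l,\beta_l}\big(b_l^{-D}(\nu_l+y_{l+1})\big),\qquad l\ge1.\tag{3}$$
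For fixed $l$, the affine maps in (3) send $(0,1)^3$ onto disjoint subsets of $(0,1)^3$. Their total volume equals the area of the tips. Hence $E$ is a decreasing intersection of open sets, and
$$|E|\ge\frac1{D+1}\prod_{l\ge2}(1-l^{-2})>0.$$

Given $y\in E$, expand $\nu_l=\sum_ib_l^{i-1}a_{l,i}$ in base $b_l$. Choose $t_i$ in the nested intervals indexed by $(a_{l,i},\beta_{l+1})$. Then $\Theta_l^t(y_{l+1})=y_l$ for all $l$, so $F(t)=y$.

*Step 4: Decoding.* Now let $t\in\mathbb R^D$ be any point with $F(t)=y\in E$. Let $\Pi$ be the projection onto the first two coordinates. We first observe that
$$\chi_{l-1}(t_1)=1,\ \ \Pi Y_l=\Pi y_l\quad\Longrightarrow\quad\alpha_l(t_1)=\beta_l,\ \ W_l<1.\tag{4}$$
Indeed, $\Pi Y_l=\psi_{l,\alpha_l(t_1)}(p_1,p_3)$ is a point of a tube with $p_3\ge W_l$, while $\Pi y_l$ lies in the tip labeled $\beta_l$. By Lemma 1 the labels agree, and then $p_3<1$.

We prove by induction that $Y_l=y_l$ and $\chi_{l-1}(t_1)=1$. This holds for $l=1$. If it holds for $l$, then (4) and (2) give $\chi_l(t_1)=1$, $\Sigma_l\in\mathbb Z^3$, and
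$$\Sigma_l+Y_{l+1}+(0,0,b_l^DW_l)=\nu_l+y_{l+1}.\tag{5}$$
Since $Y_{l+1}\in[0,1]^3$ and $y_{l+1}\in(0,1)^3$, the first two coordinates give $\Pi Y_{l+1}=\Pi y_{l+1}$. Applying (4) and (2) at level $l+1$ yields $W_l=0$. The third coordinate of (5) now gives $Y_{l+1}=y_{l+1}$, closing the induction.

Thus $W_l=0$ for all $l$. Every $t_i$ then lies in an interval of every level, and the set of such points is null. ∎

### C. Realization by a control system

**Theorem 1 (Maximal gap despite reachability):** *Let $n\ge4$, $mN>n$, and $\mathbb U=\mathbb R^m$. There are a system that is $C^s$ for every $s<1+(mN-n)/3$ and a compact set $S\subset\mathbb R^n$ with $|S|>0$ such that*
$$S\subset\mathcal E_x([0,1]^{mN}),\qquad|\mathcal E_x^{-1}(S)|=0\qquad\text{for every }x\in\mathbb R^n.$$
*Let $\mu_N$ be uniform on $S$. For any $\mu_0$ and costs satisfying Assumption 1, the pair $(\mu_0,\mu_N)$ is reachable and $\operatorname{gap}(\mu_0,\mu_N)=1$.*

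*Proof:* Apply Lemma 2 with $D:=mN-n+3$. Write the state as $(z,\zeta)\in\mathbb R^3\times\mathbb R^{n-3}$, and list the scalar inputs in time order as $t_1,\ldots,t_{mN}$. Associate the following update with $t_i$:
$$\begin{aligned}
(z,\zeta)&\leftarrow\big(F_1(t_1,t_1),(t_1,0,\ldots,0)\big),&&i=1,\\
z&\leftarrow z+F_i(\zeta_1,t_i),&&2\le i\le D,\\
\zeta_{i-D}&\leftarrow t_i,&&i>D.
\end{aligned}$$
Let $f_k$ be the composition of the $m$ updates belonging to $u_k$. It is $C^s$ for every $s<D/3$, and
$$\mathcal E_x(t)=\big(F(t_1,\ldots,t_D),t_{D+1},\ldots,t_{mN}\big).$$
Take $S:=S'\times[0,1]^{n-3}$, where $S'\subset E$ is compact and $|S'|>0$. Both properties of $\mathcal E_x$ follow from Lemma 2. If $J(\pi)<\infty$, then $\mathbf P^\pi\ll\mathbf R$ by (1), so $\mathbb P_N^\pi(S)=0$. ∎

With continuous costs and compactly supported $\mu_0$, this example satisfies every hypothesis of [1, Theorem 3] except the condition on regular steering inputs.

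*Remark 1 (Additive scalar input):* For $m=1$ and $n\ge5$, the example can have the form $f_k(x,u)=\bar f_k(x)+g_ku$ with constant vectors $g_k$. Initialize $z$ to zero, store each $t_i$ with $i\le D$ in $\zeta_2$, and add $F_i(\zeta_1,\zeta_2)$ to $z$ one step later. The endpoint map is unchanged. ◇

## IV. Smoothness conditions for a vanishing gap

The example spreads about $mN$ inputs over three output coordinates. Using only two coordinates would raise its smoothness to about $mN/2$. We show that the dynamics prevent this. The two halves of the horizon act almost additively along suitable input paths, and in the plane this forces enough regular values.

### A. Three planar lemmas

For $e\in\mathbb R^2\setminus\{0\}$ with unit normal $\nu$, define the rectangle
$$T(e,h):=\{te+t'\nu:|t|\le1,\ |t'|\le h\}.$$
The Lebesgue density theorem fails for rectangles of arbitrary orientation. The first lemma recovers what we need when rectangles are available at every scale.

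**Lemma 3 (Density along chains of rectangles):** *Let $B\subset\mathbb R^2$ be measurable and $c_0>0$. Suppose that, for almost every $y\in B$, there are rectangles $T_j=T(e_j,h_j)$, defined for all $j\ge j_0(y)$, such that*
$$\|e_j\|=2^{-j},\qquad8^{-j}\le h_j\le2^{-j},\qquad e_{j'}\in T_j\ \text{ for }j'\ge j,\tag{6}$$
$$|(y+2T_j)\setminus B|>c_0|T_j|.\tag{7}$$
*Then $|B|=0$.*

**Lemma 4 (Critical values of thin families):** *Let $s\ge2$ and $0<\tau\le1$. Let $\mathcal G$ be a family of maps $(0,1)^p\to\mathbb R^2$ with $C^s$ norms at most $K$. Call $a$ thin if the convex hull of $\{G(a):G\in\mathcal G\}$ has area at most $\tau$. Then*
$$\big|\{G(a):G\in\mathcal G,\ a\text{ thin},\ DG(a)=0\}\big|\le C(p,s,K)\,\tau^{1-p/s}.$$

**Lemma 5 (Perturbed sums of curves):** *Let $\varphi_1,\varphi_2:[0,1]\to\mathbb R^2$ be $C^1$ curves starting at $0$, each of length at most $\Lambda$. Let $g:[0,1]^2\to\mathbb R^2$ be continuous and uniformly within $\varepsilon$ of $g_0(t_1,t_2):=\varphi_1(t_1)+\varphi_2(t_2)$. Then the images of $g$ and $g_0$ intersect in a set of area at least*
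$$|\det(\varphi_1(1),\varphi_2(1))|-C\varepsilon(\Lambda+\varepsilon).$$

The proofs are in Appendices II–IV.

### B. Splitting the horizon

Set
$$\bar d:=m\lceil N/2\rceil,\qquad p:=2n+2n\binom{2n+3}{3},\qquad c_n:=p+2n+4,$$
and assume
$$s\ge\tfrac23\bar d+c_n.\tag{8}$$
Cutting the horizon in the middle will lead to equations
$$H(\eta,w):=\big(H_1(\eta,w_1),H_2(\eta,w_2)\big)=0,\tag{9}$$
where $\eta\in\mathbb R^{2n}$, $w_1,w_2\in\mathbb R^{\bar d}$, and $H_1,H_2$ are $\mathbb R^n$-valued $C^s$ maps.

Consider a solution at which $D_\eta H$ is invertible. Choose a neighborhood $V\times\Omega$, with $V$ an open ball and $\Omega$ an open cube, on which
$$\|H(\eta,w)-H(\eta',w)\|\ge c\|\eta-\eta'\|.\tag{10}$$
By the implicit function theorem, we may assume that (9) has a solution $\eta(w)$ for all $w\in\Omega$, with values in a compact subset of $V$. We may also assume that $H$ and $\eta(\cdot)$ have bounded $C^s$ norms. In this section, $F(w)\in\mathbb R^2$ denotes the last two coordinates of $\eta(w)$.

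Fix a compact set $\mathcal K\subset\{w\in\Omega:DF(w)=0\}$ and $0<\delta<\operatorname{dist}(\mathcal K,\partial\Omega)/2$. Let $Z_i(\eta,w_i)$ list all $\eta$-derivatives of $H_i$ of orders $0$ through $3$. Thus $(\eta,Z_1,Z_2)$ has $p$ coordinates.

For $w\in\mathcal K$, a *$\rho$-path of half $i$* is a $C^s$ curve $v_i:[0,1]\to\mathbb R^{\bar d}$ starting at $w_i$, whose derivatives of orders $1,\ldots,s$ are bounded by $\delta$, and which satisfies
$$\|Z_i(\eta(w),v_i(t))-Z_i(\eta(w),w_i)\|\le\rho\quad\text{for all }t.$$
Its *trace* $\varphi_i(t)$ is the change in $F(w)$ when $w_i$ alone is replaced by $v_i(t)$. A stopped path $t\mapsto v_i(at)$, $0\le a\le1$, is again a $\rho$-path.

Call a pair $(\rho_1,\rho_2)$ of dyadic numbers *balanced* if $\max_i\rho_i^3\le\min_i\rho_i$.

**Lemma 6 (Near additivity):** *Traces of $\rho$-paths have norm at most $C_0\rho$, for a constant $C_0$. If $(\rho_1,\rho_2)$ is balanced and sufficiently small, and $v_i$ is a $\rho_i$-path of half $i$, then*
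$$\|F(v_1(t_1),v_2(t_2))-F(w)-\varphi_1(t_1)-\varphi_2(t_2)\|\le C\rho_1\rho_2.\tag{11}$$

*Proof:* Write $\eta=\eta(w)$ and $H^0=H(\cdot,w)$. Let $a_i(\cdot)$ be the change in $H^0$ when $w_i$ is replaced by $v_i(t_i)$. By the form of (9), making both replacements gives $H^0+a_1+a_2$.

Let $\eta+\delta_i$ be the zero of $H^0+a_i$. By (10), $c\|\delta_i\|\le\|a_i(\eta)\|\le\rho_i$, which proves the first claim.

Within distance $C(\rho_1+\rho_2)$ of $\eta$, Taylor's theorem and balance give
$$\|Da_i\|\le C\big(\rho_i+(\rho_1+\rho_2)^3\big)\le C\rho_i.$$
Since $H^0(\eta)=0$, we obtain
$$\begin{aligned}
H^0(\eta+\delta_1+\delta_2)&=H^0(\eta+\delta_1)+H^0(\eta+\delta_2)+O(\rho_1\rho_2),\\
a_i(\eta+\delta_1+\delta_2)&=a_i(\eta+\delta_i)+O(\rho_1\rho_2),\qquad i=1,2.
\end{aligned}$$
Adding these shows that $H^0+a_1+a_2$ is $O(\rho_1\rho_2)$ at $\eta+\delta_1+\delta_2$. By (10), its zero lies within $C\rho_1\rho_2$ of that point. ∎

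Let $\mathcal A(w;\rho_1,\rho_2)$ be the area of the convex hull of all points $F(v_1(1),v_2(1))$, where $v_i$ ranges over the $\rho_i$-paths of half $i$.

**Lemma 7 (Large hulls):** *For almost every $y\in F(\mathcal K)$, every $w\in\mathcal K$ with $F(w)=y$ satisfies*
$$\mathcal A(w;\rho_1,\rho_2)>(\rho_1\rho_2)^{3/2-1/s}\tag{12}$$
*for all but finitely many balanced pairs.*

*Proof:* We use the cellular Yomdin–Gromov lemma [13] in the following rescaled form. A semialgebraic set $X\subset[-K,K]^q$ is the union of the images of at most $C$ maps $(0,1)^q\to X$ with $C^s$ norms at most $C$, whose $i$th components depend only on the first $i$ variables. Here $C$ depends only on $q,s,K$ and the number and degrees of the polynomials defining $X$.

Fix a small balanced pair. Put $\omega:=\rho_1\rho_2$, $\tau:=\omega^{3/2-1/s}$, and $r_i:=c\rho_i^{1/(s-3)}$. Cover $\{(\eta(w),w_1,w_2):w\in\mathcal K\}$ by boxes in $V\times\Omega$, each a product of three cubes with sides $r_1r_2$, $r_1$, and $r_2$. At most $C\omega^{-(\bar d+2n)/(s-3)}$ boxes are needed. If $c$ is small, then on each box $Z_i$ is within $\rho_i/2$ of a Taylor polynomial $\tilde Z_i(\eta,w_i)$ of degree $s-4$.

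Apply the cited lemma to the set of tuples
$$\big(\eta,\tilde Z_1(\eta,w_1),\tilde Z_2(\eta,w_2),\hat w\big),$$
where $(\eta,w)$ ranges over the box and $\hat w$ is $w$ rescaled to a unit cube. Write the variables of a chart as $(a,b)\in(0,1)^p\times(0,1)^{2\bar d}$. Then $(\eta,\tilde Z_1,\tilde Z_2)$ depends only on $a$. After undoing the rescaling, $w_i(a,b)$ has derivatives of orders $1,\ldots,s$ bounded by $Cr_i$.

Suppose that $w\in\mathcal K$ violates (12), and that $(\eta(w),w)$ corresponds to $(a,b)$ in this chart. For every $b'$, the curve $t\mapsto w_i(a,b+t(b'-b))$ is a $\rho_i$-path, because $\eta$ and $\tilde Z_i$ stay constant along it. Hence $a$ is thin for the family $G_{b'}:=F(w(\cdot,b'))$. Moreover, $DG_b(a)=0$ because $DF(w)=0$.

Summing Lemma 4 over charts and boxes, the values $F(w)$ at which (12) fails have outer measure at most $C\omega^\theta$, where
$$\theta:=\Big(\frac32-\frac1s\Big)\Big(1-\frac ps\Big)-\frac{\bar d+2n}{s-3}.$$
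By (8),
$$(s-3)\theta\ge\tfrac32(s-p)-\tfrac{11}2-\bar d-2n>0.$$
The bounds $C\omega^\theta$ are summable over dyadic pairs, so the Borel–Cantelli lemma applies. ∎

**Proposition 2 (Regular preimages in the plane):** *Under (8), almost every point of $F(\Omega)$ has a preimage in $\Omega$ at which $DF$ has rank two.*

*Proof:* Let $B$ be the Borel set of points of $F(\Omega)$ with no such preimage.

*Step 1: Rank one.* Near a point where $DF\ne0$, we can use a component of $F$ as an input coordinate. Up to the order of its components, $F$ becomes $(t,g(t,w'))$ on a box. For fixed $t$, the range of $g(t,\cdot)$ is an interval, whose interior is covered by the images of countably many segments. By the one-dimensional Sard theorem, almost every value is attained with $D_{w'}g\ne0$. Fubini's theorem shows that $B$ meets the image of the box in a null set.

It remains to prove $|B\cap F(\mathcal K)|=0$ for each compact $\mathcal K\subset\{DF=0\}$. Fix $y=F(w)$ as in Lemma 7. We construct the rectangles required by Lemma 3. Throughout, $j$ is large and $\lambda:=2^{-j}$.

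*Step 2: Matching the halves.* Let $\rho_i$ be the least dyadic number for which the trace of some $\rho_i$-path of half $i$ reaches norm $\lambda$. Put $\rho_i=\infty$ if there is none. Lemma 6 gives $\rho_i\ge\lambda/C_0$.

Let $\sigma$ be the largest dyadic number with $\sigma^3<\lambda/C_0$. Suppose that $\rho_1>\sigma$. Then the traces of all $\sigma$-paths of half $1$ and all $\sigma^3$-paths of half $2$ have norm less than $\lambda$. By (11),
$$\mathcal A(w;\sigma,\sigma^3)\le C(\lambda+\sigma^4)^2\le C(\sigma^4)^{3/2},$$
which contradicts (12). The same argument applies to $\rho_2$.

Thus $2\sigma^3\le\rho_i\le\sigma$, and both $(\rho_1,\rho_2)$ and $(\rho_1/2,\rho_2/2)$ are balanced. The product $\omega:=\rho_1\rho_2$ tends to $0$ as $j\to\infty$, and $\lambda\le C_0\omega^{1/2}$.

*Step 3: The rectangles.* Let $A_i$ be the union of those traces of $\rho_i$-paths of half $i$ that stay in the closed disc of radius $\lambda$. By stopping a path, we see that $A_i$ contains a vector of norm $\lambda$. It also contains all traces of $\rho_i/2$-paths, and it decreases as $j$ increases. Set
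$$\Delta:=\sup\{|\det(e,e')|:e\in A_1,\ e'\in A_2\}.$$

Choose $e_j\in A_1$ and $e_j'\in A_2$ of norm $\lambda$. Then $A_2$ lies within $\Delta/\lambda$ of the line $\mathbb Re_j$. Likewise, $A_1$ lies within $\Delta/\lambda$ of the segment $[-e'_j,e'_j]$, hence within $2\Delta/\lambda$ of $\mathbb Re_j$. Therefore, with $h_j:=\min\{2\Delta/\lambda,\lambda\}$,
$$A_1\cup A_2\subset T_j:=T(e_j,h_j),\qquad|T_j|\le8\Delta.$$
Applying (12) and (11) to $(\rho_1/2,\rho_2/2)$ gives
$$(\omega/4)^{3/2-1/s}\le C(\lambda+\omega)(h_j+\omega)\le C(\Delta+\omega^{3/2}).$$
Consequently,
$$\Delta\ge c\,\omega^{3/2-1/s}\ge c\lambda^3.\tag{13}$$
In particular, $h_j\ge8^{-j}$ for large $j$, and (6) holds.

*Step 4: Regular values.* Choose traces $\varphi_1,\varphi_2$ as in the definition of $A_1,A_2$, with $|\det(\varphi_1(1),\varphi_2(1))|\ge\Delta/2$. They have bounded $C^s$ norms and supremum norms at most $\lambda$. By the Landau–Kolmogorov interpolation inequality, their lengths are at most $C\lambda^{1-1/s}$.

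Apply Lemma 5 to $g(t_1,t_2):=F(v_1(t_1),v_2(t_2))-y$, with $\varepsilon=C\omega$ from (11). By (13), the loss in that lemma is
$$C\omega(\lambda^{1-1/s}+\omega)\le C\omega^{3/2-1/(2s)}=o(\Delta).$$
Hence the image of $g$ covers a subset of $2T_j$ of area at least $\Delta/3\ge|T_j|/24$. Since $g$ is a $C^1$ map between planar domains, almost every point of its image is a regular value. At the corresponding input, $DF$ has rank two.

This proves (7) with $c_0=1/25$. Lemma 3, applied to $B\cap F(\mathcal K)$, finishes the proof. ∎

### C. The smoothness threshold

**Theorem 2 (Reachability implies approximate steering):** *Let $n\ge2$ and suppose that the system is $C^s$ with*
$$s\ge\tfrac23m\lceil N/2\rceil+c_n,\qquad c_n=2n\binom{2n+3}3+4n+4.$$
*Then $|\mathcal R_x\setminus\mathcal R_x^{\rm reg}|=0$ for every $x$. Under Assumption 1, every reachable pair has zero gap.*

*Proof:* Fix $x$ and put $d:=mN$. If $d<n$, then $\mathcal R_x$ is null, so assume $d\ge n$.

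For a $C^s$ map on an open subset of $\mathbb R^d$, the image of the points of rank at most $\nu<d$ has zero Hausdorff measure in dimension $\nu+(d-\nu)/s$ [5, 3.4.3]. Since $3s\ge d+3$, inputs of rank at most $n-3$ have a null image.

The remaining inputs lie in finitely many open sets $U$, on each of which a fixed minor of $D\mathcal E_x$ of order $n-2$ is nonzero. For $n=2$, take $U=\mathcal O^N$. Let $z\in\mathbb R^{n-2}$ be the input coordinates of this minor. Write the output as $(\xi,y)\in\mathbb R^{n-2}\times\mathbb R^2$, where $\xi$ corresponds to its rows.

Let $k:=\lfloor N/2\rfloor$. Collect the other scalar inputs before time $k$ in $w_1$, and those from time $k$ on in $w_2$. Pad each list to length $\bar d$ with dummy variables. Then
$$x_k=X(z,w_1),\qquad x_N=\Phi(x_k,z,w_2)$$
for $C^s$ maps $X$ and $\Phi$. Fix $\xi$, put $\eta:=(x',z,y)\in\mathbb R^{2n}$, and define
$$H_1(\eta,w_1):=x'-X(z,w_1),\qquad H_2(\eta,w_2):=\Phi(x',z,w_2)-(\xi,y).$$

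Consider a solution whose input lies in $U$. A vector in the kernel of $D_\eta H$ satisfies $\delta x'=D_zX\,\delta z$ and $D_z\mathcal E_x\,\delta z=(0,\delta y)$. The nonzero minor forces it to vanish. We are therefore in the setting of (9), with
$$\mathcal E_x(z(w),w)=(\xi,F(w)).$$
Take $\Omega$ small enough that these inputs stay in $U$. Wherever $DF$ has rank two, $D\mathcal E_x$ then has rank $n$.

Countably many such neighborhoods cover the solutions. By Proposition 2, the section of the Borel set $\mathcal E_x(U)\setminus\mathcal R_x^{\rm reg}$ at each $\xi$ is null. Fubini's theorem gives the first claim, and Proposition 1 gives the second. ∎

Theorems 1 and 2 together give the following answer to Problem 1.

**Corollary 1 (Critical smoothness):** *For $n\ge4$ and $mN>n$,*
$$1+\frac{mN-n}3\ \le\ s^*(n,m,N)\ \le\ \frac23m\Big\lceil\frac N2\Big\rceil+c_n+1.$$
*Thus $s^*=mN/3+O(1)$ as $N\to\infty$ with $n$ and $m$ fixed. For even $N$, the error is bounded in terms of $n$ alone.*

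*Remark 2 (Exact steering):* Under Theorem 2, the measure $G(x_0,x_N)\bar{\mathbf Q}$ from the proof of Proposition 1 defines a policy with conditional densities that attains $\mu_N$ exactly. Its cost can be infinite, as it is for the analytic system in [1, Remark 3]. In Theorem 1, no policy with conditional densities attains the target. ◇

## V. Conclusion

For state dimension at least four, we located the smoothness at which reachability alone guarantees approximate MaxEnt steering. It equals $mN/3$ up to an error independent of the horizon. Below $1+(mN-n)/3$, a reachable uniform target can be singular to every terminal distribution of finite cost.

The constant $c_n$ is large, and the exact value of $s^*$ remains undetermined. Our example does not cover $n=2$ or $n=3$. We have also not decided whether smoothness near $mN/3$ gives exact finite-cost steering for bounded target densities that are reachable with inputs in a compact subset of $\mathcal O^N$.

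## References

[1] K. Ito and K. Kashima, "Control realization of Schrödinger bridges over discrete-time nonlinear systems via maximum-entropy distribution steering," arXiv:2610.17965, 2026.

[2] C. Léonard, "A survey of the Schrödinger problem and some of its connections with optimal transport," *Discrete Contin. Dyn. Syst.*, vol. 34, 2014.

[3] K. Elamvazhuthi, P. Grover, and S. Berman, "Optimal transport over deterministic discrete-time nonlinear systems using stochastic feedback laws," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[4] A. Sard, "The measure of the critical values of differentiable maps," *Bull. Amer. Math. Soc.*, vol. 48, 1942.

[5] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[6] R. Kaufman, "A singular map of a cube onto a square," *J. Differential Geom.*, vol. 14, pp. 593–594, 1979.

[7] S. M. Bates, "On the image size of singular maps. I," *Proc. Amer. Math. Soc.*, vol. 114, pp. 699–705, 1992.

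[8] A. Lerario, L. Rizzi, and D. Tiberio, "A sub-Riemannian endpoint map with no regular values," arXiv:2609.05991, 2026.

[9] E. L. Grinberg, "On the smoothness hypothesis in Sard's theorem," *Amer. Math. Monthly*, vol. 92, 1985.

[10] U. Keich, "On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, vol. 31, 1999.

[11] C. Fefferman, "The multiplier problem for the ball," *Ann. of Math.*, vol. 94, 1971.

[12] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[13] G. Binyamini and D. Novikov, "The Yomdin–Gromov algebraic lemma revisited," *Arnold Math. J.*, vol. 7, pp. 419–430, 2021.

[14] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[15] E. M. Stein, *Harmonic Analysis*. Princeton Univ. Press, 1993.

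[16] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

## Appendix I: Proof of Lemma 1

Let $0<\varepsilon\le1/2$ be such that $M:=\varepsilon^{-2}$ is an integer. For $a\in\{0,1\}^M$, define
$$g_a(x):=\sum_{i=1}^Ma_i2^{-i}\Big(x-\frac iM\Big),\qquad\psi_a(p_1,p_2):=\big(x,\ g_a(x)+\varepsilon2^{-M}p_1\big),$$
where $x=1+\varepsilon+(1-p_2)/D$. The tubes lie over $x\ge\varepsilon$, and the tips lie over $x>1+\varepsilon$.

If $a$ and $b$ first differ at index $i$ and $x>1+\varepsilon$, then
$$|g_a(x)-g_b(x)|\ge2^{-M}(x-i/M)>\varepsilon2^{-M}.$$
Hence each tip misses the other tubes. The tips have total area $\varepsilon/D$.

For $x\in[(i-1)/M,i/M]$, the terms of $g_a(x)$ with index greater than $i$ have their sum in $[-3\cdot2^{-i}/M,0]$. The first $i$ digits take $2^i$ values. Thus the vertical section of the union of the tubes has measure at most $3/M+\varepsilon2^{i-M}$. The union has area at most $4\varepsilon^2$ over $[0,1]$, and at most $\varepsilon^2$ over $[1,1+\varepsilon]$.

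The figure lies in $[-4,4]^2$. Rescale this square to $[0,1]^2$, so that the tips have area $\theta:=\varepsilon/(64D)$. Mark the closed grid squares of side $4^{-M}$ that meet the figure. There are $2^M$ tubes of bounded perimeter, so the marked area is at most
$$(1+5D\varepsilon)\theta+C2^{-M}\le(1+C\varepsilon)\theta.$$

Repeat the construction inside every unmarked square, for $K:=\lceil\theta^{-1}\log(1/\varepsilon)\rceil$ rounds in total. The open tips of each copy lie in the interior of its square and meet no other copy. The area left unmarked is at most $(1-\theta)^K\le\varepsilon$, so the tips have total area at least $1-C\varepsilon$. The number of tubes is at most $K2^M16^{MK}\le2^{C\varepsilon^{-4}}$. Taking $\varepsilon^{-1}$ to be a sufficiently large fixed integer multiple of $l^2$ proves the lemma. ∎

## Appendix II: Proof of Lemma 3

Fix $M\ge1$. A *chain* is a sequence $(T_j)_{M\le j<2M}$ satisfying (6). Write $\kappa_T:=\mathbf 1_T/|T|$. Given a bounded set $E$ of positive measure and a measurable assignment of chains to its points, define
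$$g_a:=\frac1M\sum_j\int_E\kappa_{aT_j(y)}(\cdot-y)\,dy,\qquad a>0.$$
Let $\mathcal N$ be the supremum of $\|g_1\|_2/|E|^{1/2}$ over all such choices. It is finite, since $\int g_1=|E|$ and $g_1$ is bounded in terms of $M$. A dilation of the plane gives $\|g_a\|_2\le\mathcal N|E|^{1/2}$ for every $a$. We show that $\mathcal N$ is bounded independently of $M$.

By symmetry,
$$\|g_1\|_2^2\le\frac2{M^2}\sum_{j\le j'}\iint_{E\times E}(\kappa_T*\kappa_{T'})(y'-y)\,dy\,dy',\tag{14}$$
where $T=T_j(y)=T(e,h)$ and $T'=T_{j'}(y')=T(e',h')$. Put $\lambda:=\|e\|$ and $b:=|e'\cdot\nu|$, where $\nu$ is the unit normal to $e$.

The width of $T'$ in direction $\nu$ is at least $h'+b$. By convexity, a strip of width $2h$ parallel to $e$ contains at most a proportion $\min\{1,Ch/(h'+b)\}$ of $T'$. In coordinates aligned with $T$, this gives
$$(\kappa_T*\kappa_{T'})(z)\le\frac{C}{\lambda(h+h'+b)}\,\mathbf 1\{|z_1|\le3\lambda,\ |z_2|\le h+h'+b\}.\tag{15}$$

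*Terms with $b\le4h'$.* Let $Q'$ be the centered disc of radius $10h'$. For $z$ in the rectangle in (15), we have $|4T\cap(z+Q')|\ge h'\min\{h,h'\}$. Hence
$$\kappa_T*\kappa_{T'}\le C\,\kappa_{4T}*\kappa_{Q'}.$$
These terms contribute at most $C\int g_4g^\circ$ to (14), where $g^\circ$ is defined like $g_1$ with the discs replacing the rectangles. Duality and the $L^2$ bound for the Hardy–Littlewood maximal operator give $\|g^\circ\|_2\le C|E|^{1/2}$. Their contribution is therefore at most $C\mathcal N|E|$.

*Terms with $b>4h'$.* Fix $y$ and $j$. For the terms with $b\le h$, the bound (15) is dominated by a function of $z$ that does not depend on $T'$ and has integral $O(1)$. Summing over $j'$ and integrating over $y'$ gives $O(M)$.

Divide the remaining terms into classes $2^{i-1}h<b\le2^ih$. By (6), only $1\le i\le5M$ can occur. In each class, (15) is again dominated by a fixed function of integral $O(1)$.

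For each $y'$, at most two indices $j'$ belong to a given class. Indeed, if $j'$ belongs to it and $j''\ge j'+2$, then $e_{j''}(y')\in T'$ and $\|e_{j''}(y')\|\le\|e'\|/4$. Thus
$$|e_{j''}(y')\cdot\nu|\le b/4+h'<b/2.$$
These classes therefore also give $O(M)$. After summing over $j$ and integrating over $y$, all terms with $b>4h'$ contribute at most $C|E|$ to (14).

We have shown $\mathcal N^2\le C\mathcal N+C$, so $\mathcal N\le C$.

To finish, we may replace $B$ by a compact subset on which the hypothesis holds everywhere. Let $E_M$ consist of the points of $B$ that admit a chain satisfying (7). For a fixed chain, (7) is an open condition on $y$. Hence $E_M$ is relatively open, and countably many chains suffice for a measurable assignment. By hypothesis, $|E_M|\to|B|$.

Let $O_M:=\{z\notin B:\operatorname{dist}(z,B)\le2^{2-M}\}$. Since $B$ is compact, $|O_M|\to0$. With $E=E_M$, we obtain
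$$\frac{c_0}4|E_M|\le\int_{O_M}g_2\le C|O_M|^{1/2}|B|^{1/2}\longrightarrow0.$$
Thus $|B|=0$. ∎

## Appendix III: Proof of Lemma 4

Divide the domain into $O(\tau^{-p/s})$ cubes of side at most $\tau^{1/s}$. It suffices to bound the contribution of one cube by $C\tau$. After rescaling that cube to unit size, each $G$ is within $C\tau$ in $C^1$ of a polynomial map $P_G$ of degree less than $s$ with bounded coefficients.

Fix $G_0\in\mathcal G$. Among the differences $P_G-P_{G_0}$, choose a basis $Q_1,\ldots,Q_M$ of their span whose absolute determinant is at least half the supremum over all such bases. Here $M$ is bounded in terms of $p$ and $s$. By Cramer's rule, every $P_G$ has the form
$$P_b:=P_{G_0}+\sum_ib_iQ_i,\qquad b\in[-2,2]^M.$$
At a thin point $a$, we have $|\det(Q_i(a),Q_j(a))|\le C\tau$ for all $i,j$.

Let $\mathcal W$ be the set of $(a,b,e)\in[0,1]^p\times[-2,2]^M\times[-C,C]^2$ satisfying these determinant bounds and $\|D_aP_b(a)\|\le C\tau$. Define $\Psi(a,b,e):=P_b(a)+\tau e$. Then $\Psi(\mathcal W)$ contains the values to be estimated, and every $2\times2$ minor of $D\Psi$ is $O(\tau)$ on $\mathcal W$.

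The pairs $(\mathcal W,\Psi)$ belong to one semialgebraic family. By definable choice [16], there is a semialgebraic family of right inverses $\sigma:\Psi(\mathcal W)\to\mathcal W$. Each is $C^1$ on an open subset $U$ of full measure in $\Psi(\mathcal W)$. Applying the Cauchy–Binet formula to $D\Psi\,D\sigma=I$ gives
$$1\le C\tau\sum_{i<j}|\det D(\sigma_i,\sigma_j)|\quad\text{on }U.$$

Each map $(\sigma_i,\sigma_j)$ has bounded range. Its regular preimages of a point are isolated, and their number is bounded uniformly in the family [16]. By the area formula, each determinant above has integral at most $C$. Hence $|\Psi(\mathcal W)|\le C\tau$. ∎

## Appendix IV: Proof of Lemma 5

We may assume that $\varphi_1(1)$ and $\varphi_2(1)$ are independent. Let $\mathcal L$ be the lattice they generate. The map $g_0$ descends to a map $\mathbb R^2/\mathbb Z^2\to\mathbb R^2/\mathcal L$. Straightening the two curves gives a homotopy to a linear isomorphism, so its degree is $\pm1$. Therefore, for almost every $z$,
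$$\sum_{v\in\mathcal L}\deg\big(g_0,(0,1)^2,z+v\big)=\pm1.$$
The points of nonzero degree thus have area at least $|\det(\varphi_1(1),\varphi_2(1))|$.

The closed $\varepsilon$-neighborhood of $g_0(\partial[0,1]^2)$ has area at most $C\varepsilon(\Lambda+\varepsilon)$. Outside it, the straight homotopy shows that $g$ and $g_0$ have the same degree. Every remaining point of nonzero degree lies in both images. ∎
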